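# Negative Definite Approximation of Sinkhorn Divergences: Optimal Bounds and a Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn divergences are a standard way to compare measures in machine learning. They are not negative definite in general, so they cannot be used directly in kernel methods. We determine how well they can be approximated, up to a multiplicative factor, by a negative definite kernel. Let $\varepsilon$ be the entropic regularization and let $c$ be a cost with a positive definite Gibbs kernel. With Kullback–Leibler marginal penalties of strength $\rho$, the Sinkhorn divergence is within a factor $1+2\rho/\varepsilon$ of an explicit squared Hilbert distance. This factor does not depend on the cost, the dimension, the diameter or the masses, and it is *exactly optimal*. For the balanced divergence, the optimal worst-case factor is $e^{L}$ up to $O(1+L)$, where $L=\|c\|_\infty/\varepsilon$. For a fixed negative definite cost, the triangle inequality decides the behavior. One violated triangle forces a factor exponential in $1/\varepsilon$, while a metric cost admits a factor polynomial in $L$ and the covering number. For $|x-y|^p$ on a convex body, the factor is polynomial in $1/\varepsilon$ if and only if $p\le 1$.

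## 1 Introduction

Entropic regularization makes optimal transport (OT) practical at scale [6]. Removing the bias that it introduces gives the *Sinkhorn divergence* [11], which is nonnegative whenever the Gibbs kernel $e^{-c/\varepsilon}$ is positive definite [9]. Séjourné et al. [18] extended it to measures of arbitrary mass, replacing the marginal constraints by penalties as in [4].

Support vector machines and Gaussian processes ask for more than nonnegativity. The kernel $\exp(-tS)$ is positive definite for all $t>0$ exactly when $S$ is negative definite, that is, a squared Hilbert distance [2]. Sinkhorn divergences do not have this property: Lavenant et al. [13] showed that their square roots can fail the triangle inequality. In practice one adds a diagonal term to the Gram matrix [6], or turns to another kernel, built for instance from contingency tables [5] or from entropic potentials against a reference measure [1]. These remedies come with no multiplicative comparison to the Sinkhorn divergence.

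This leaves a basic question: *how far is a Sinkhorn divergence from being negative definite?* For unregularized OT, such distortion questions have a long history [10, 15]. For Sinkhorn divergences, a squared Hilbert distance between rescaled measures is known to be a lower bound [18]. The same Hilbert distance is comparable to an associated geodesic distance, with constants exponential in $\|c\|_\infty/\varepsilon$ [13]. We know of no earlier two-sided bound free of such constants, and of no result showing that they are needed.

We answer the question as follows.

- For the unbalanced divergence, we prove a converse to the bound of [18] with factor $1+2\rho/\varepsilon$. No embedding into any metric space achieves a smaller factor for all costs.
- For the balanced divergence, the optimal worst-case factor lies between $e^L$ and $20(1+L)e^L$. Exponential growth occurs for every cost that violates the triangle inequality, including the squared Euclidean cost on three collinear points.
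- For metric costs, we construct a new multiscale embedding whose factor is polynomial in $L$ and the covering number. A polynomial dependence on the covering number is necessary.

## 2 Preliminaries

Let $X$ be a compact metric space, possibly finite. Let $c$ be a continuous symmetric cost with $c(x,x)=0$. Fix $\varepsilon>0$ and assume throughout that $k:=e^{-c/\varepsilon}$ is positive definite, meaning that its Gram matrices are positive semidefinite. This holds for all $\varepsilon$ when $c$ is negative definite, for example when $c=|x-y|^p$ with $0<p\le2$. With $L:=\|c\|_\infty/\varepsilon$, we have $e^{-L}\le k\le1$.

For finite signed measures $a,b$, set
$$Ka(x):=\int k(x,y)\,da(y),\qquad \langle a,b\rangle:=\iint k\,da\,db,\qquad \|a\|^2:=\langle a,a\rangle .$$
Thus $\|a\|$ is the norm of $Ka$ in the reproducing kernel Hilbert space $H$ of $k$. We use two elementary bounds:
$$|Ka(x)|\le\|a\|,\qquad\quad \|fa\|^2\le\int f^2\,Ka\,da\quad\text{if } a\ge0. \tag{1}$$
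The first follows from $k(x,x)=1$, and the second from $2f(x)f(y)\le f(x)^2+f(y)^2$.

Write $|\mu|$ for total mass and $\mathrm{KL}(\alpha|\beta):=\int\log\frac{d\alpha}{d\beta}\,d\alpha-|\alpha|+|\beta|$. For $\rho\in(0,\infty]$, define
$$\mathrm{OT}(\mu,\nu):=\inf_{\gamma\ge0}\Big[\int c\,d\gamma+\varepsilon\,\mathrm{KL}(\gamma|\mu\otimes\nu)+\rho\,\mathrm{KL}(\gamma_1|\mu)+\rho\,\mathrm{KL}(\gamma_2|\nu)\Big],$$
where $\gamma_1,\gamma_2$ are the marginals of $\gamma$. In the *unbalanced* case $\rho<\infty$, the inputs are arbitrary nonzero finite nonnegative measures. In the *balanced* case $\rho=\infty$, they are probability measures and the penalties become constraints. The Sinkhorn divergence [9, 18] is
$$S(\mu,\nu):=\mathrm{OT}(\mu,\nu)-\tfrac12\mathrm{OT}(\mu,\mu)-\tfrac12\mathrm{OT}(\nu,\nu)+\tfrac{\varepsilon}{2}\big(|\mu|-|\nu|\big)^2 .$$

**Definition 2.1 (Distortion).** We denote by $\mathsf D_{\varepsilon,\rho}(c)$ the infimum of all $D\ge1$ for which some map $\Phi$ into a Hilbert space satisfies
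$$\|\Phi(\mu)-\Phi(\nu)\|^2\le S(\mu,\nu)\le D\,\|\Phi(\mu)-\Phi(\nu)\|^2\qquad\text{for all }\mu,\nu .$$

We recall the classical solution of the balanced problem (see, e.g., [17]). There are positive continuous functions $u,v$, unique up to $(u,v)\mapsto(tu,v/t)$, with
$$u\,K(v\nu)=1,\qquad v\,K(u\mu)=1\qquad\text{on }X. \tag{2}$$
The plan $u(x)v(y)k(x,y)\,\mu\otimes\nu$ is optimal, and its value is $\varepsilon\int\log u\,d\mu+\varepsilon\int\log v\,d\nu$.

## 3 Negative Definite Approximation of Sinkhorn Divergences

Put $r:=\rho/\varepsilon$ and $\theta:=r/(1+r)$, with $\theta=1$ in the balanced case. For each input $\mu$, there is a unique positive continuous $u$ with $u=K(u\mu)^{-\theta}$. For $\theta<1$, the right side is a $\theta$-contraction in the metric $\|\log u-\log u'\|_\infty$. For $\theta=1$, apply (2) with $\nu=\mu$.

We call $a:=u\mu$ the *scaling* of $\mu$. It is the usual symmetric Sinkhorn scaling [9, 18], and it satisfies
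$$\mu=(Ka)^\theta\,a. \tag{3}$$
In the balanced case $\|a\|=1$. Conversely, every nonzero $a\ge0$, normalized in this way if $\rho=\infty$, is the scaling of the measure defined by (3).

From now on, $a$ and $b$ are the scalings of $\mu$ and $\nu$. Let $\pi:=k\,(a\otimes b)$, whose marginals are $(Kb)a$ and $(Ka)b$. Define
$$G(a,b):=\inf_{\gamma\ge0}\Big[\mathrm{KL}(\gamma|\pi)+r\,\mathrm{KL}\big(\gamma_1|(Ka)a\big)+r\,\mathrm{KL}\big(\gamma_2|(Kb)b\big)\Big]\ \ge 0 .$$

**Proposition 3.1 (Decomposition).** *For every $\rho\in(0,\infty]$,*
$$S(\mu,\nu)=\tfrac{\varepsilon}{2}\|a-b\|^2+\varepsilon\,G(a,b).$$

See §A.1 for the proof. Dropping $G$ recovers the lower bound of [18]. Our task is to control $G$ from above.

### 3.1 Unbalanced Sinkhorn Divergences

**Theorem 3.2 (Universal two-sided bound).** *For $\rho<\infty$ and all $\mu,\nu$,*
$$\frac{\varepsilon}{2}\,\|a-b\|^2\ \le\ S(\mu,\nu)\ \le\ \Big(\frac{\varepsilon}{2}+\rho\Big)\|a-b\|^2 .$$
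*In particular, $\mathsf D_{\varepsilon,\rho}(c)\le1+2\rho/\varepsilon$.*

See §A.2 for the proof.

**Remark 3.3.** The constants do not involve $X$, so the bound applies to all compactly supported measures on $\mathbb R^d$ at once. The kernel $\exp(-t\|a-b\|^2)$ is positive definite for every $t>0$. Its Gram matrix on $n$ measures requires $n$ scaling problems, one per measure, after which each entry is in closed form. Evaluating $S$ on all pairs requires about $n^2/2$ scaling problems.

### 3.2 Balanced Sinkhorn Divergences and Optimality

Theorem 3.2 degenerates as $\rho\to\infty$. In that limit, the size of the cost takes over.

**Theorem 3.4 (Balanced two-sided bound).** *For $\rho=\infty$ and all $\mu,\nu$,*
$$\frac{\varepsilon}{2}\,\|a-b\|^2\ \le\ S(\mu,\nu)\ \le\ 20(1+L)e^{L}\cdot\frac{\varepsilon}{2}\,\|a-b\|^2 .$$

See §A.3 for the proof. The next result shows that other embeddings cannot do substantially better in the worst case.

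**Theorem 3.5 (Optimality).** *For every $\varepsilon>0$ and $L>0$, there is a cost with positive definite Gibbs kernel and $\|c\|_\infty=L\varepsilon$ such that*
$$\mathsf D_{\varepsilon,\rho}(c)\ \ge\ \frac{1+\theta\tanh(L/2)}{1-\theta\tanh(L/2)}\qquad\text{for all }\rho\in(0,\infty].$$
*Consequently:*

*i) For $\rho<\infty$, we have $\sup_c\mathsf D_{\varepsilon,\rho}(c)=1+2\rho/\varepsilon$.*

*ii) The supremum of $\mathsf D_{\varepsilon,\infty}(c)$ over costs with $\|c\|_\infty\le L\varepsilon$ lies in $[e^L,\ 20(1+L)e^L]$.*

See §A.4 for the proof. This lower bound, like those below, uses only the triangle inequality in the target space. It therefore holds for embeddings into any metric space.

### 3.3 A Dichotomy Governed by the Triangle Inequality

We now turn from worst-case costs to a given cost. Below, $C$ denotes an absolute constant.

**Theorem 3.6 (Non-metric costs).**

*i) If $\eta:=c(x_1,x_2)-c(x_1,x_0)-c(x_0,x_2)>0$ for some $x_0,x_1,x_2\in X$, then*
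$$\mathsf D_{\varepsilon,\infty}(c)\ge C^{-1}e^{\eta/(3\varepsilon)} .$$
*Moreover, when $\eta\ge C\varepsilon$, there are probability measures $\mu,\nu,\nu'$ on these three points with $S(\nu,\nu')>0$ and*
$$S(\nu,\nu')\ge C^{-1}e^{\eta/(3\varepsilon)}\big[S(\nu,\mu)+S(\mu,\nu')\big].$$

*ii) If $\rho<\infty$ and $c=|x-y|^2$ on an interval of length at least $\sqrt{\varepsilon\log(2+r)}$, then $\mathsf D_{\varepsilon,\rho}(c)\ge C^{-1}(\rho/\varepsilon)^{1/6}$.*

See §A.5 for the proof. The mechanism is that a very light atom at $x_0$ costs almost nothing to insert, yet it makes the exchange of mass between $x_1$ and $x_2$ much cheaper. The triangle inequality rules this out.

**Theorem 3.7 (Metric costs).** *Suppose that $c$ satisfies the triangle inequality and that $X$ is covered by $M$ sets of the form $\{x:c(x,x_i)\le\varepsilon\}$. Then*
$$\mathsf D_{\varepsilon,\infty}(c)\le(2+M+L)^{C}.$$

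See §A.6 for the construction and the proof. The map $\mu\mapsto Ka$ is not enough here, because it underestimates the price of moving mass between weakly connected clusters. We attach to each measure its own hierarchy of clusters. We then add coordinates that record a smoothed mass of each cluster, at a resolution set by its connection to the rest of the space.

**Proposition 3.8 (The covering number is needed).** *For every $n\ge2$, there is a negative definite metric $c$ on $3n$ points with $L=3\log n$ and $\mathsf D_{\varepsilon,\infty}(c)\ge C^{-1}n^{1/3}$.*

See §A.7 for the proof. For the usual Euclidean costs, these results give a transition at $p=1$.

**Corollary 3.9 (Euclidean costs).** *Let $X\subset\mathbb R^d$ be compact and convex with diameter $R>0$. Let $c=|x-y|^p$, so that $L=R^p/\varepsilon$.*

*i) If $0<p\le1$, then $\mathsf D_{\varepsilon,\infty}(c)\le(2+L)^{Cd/p}$.*

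*ii) If $1<p\le2$, then $C^{-1}e^{(1-2^{1-p})L/3}\le\mathsf D_{\varepsilon,\infty}(c)\le20(1+L)e^L$.*

Part i) is Theorem 3.7 with the volume bound $M\le(1+2L^{1/p})^d$. Part ii) combines Theorem 3.4 with Theorem 3.6, applied to the endpoints and the midpoint of a diameter.

## 4 Discussion and Related Work

The scaling (3) appears in the positivity proof of Feydy et al. [9]. The left inequalities in Theorems 3.2 and 3.4 are due to Séjourné et al. [18]. The closest earlier work is that of Lavenant et al. [13], who use $\mu\mapsto Ka$ to study the Riemannian metric induced by the balanced divergence. Navas [16] develops this embedding further with a Doeblin-type constant, and Kokot and Luedtke [12] compare the divergence locally with a maximum mean discrepancy. Some exponential upper bound in the balanced case is therefore to be expected. Theorems 3.4 and 3.5 identify the correct worst-case exponent for the divergence itself. Theorem 3.6 strengthens the failure of the triangle inequality found in [13] to a failure by an exponential factor.

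The contraction estimate in §A.3 is the classical Birkhoff–Hopf bound. The proof of Theorem 3.7 uses the stability of single-linkage clustering [3]. It also uses summation by parts along a tree, which expresses a dual objective through subtree imbalances [8]. We need the version with an extra root term for unequal masses, as in Le and Nguyen [14, Proposition 3.8]. Our tree depends on the input measure, and much of the proof controls this dependence.

## 5 Conclusion

The unbalanced Sinkhorn divergence is a squared Hilbert distance up to the factor $1+2\rho/\varepsilon$, and this is the best universal constant. The balanced divergence is exponentially far from every squared metric once the cost violates a triangle inequality. For metric costs in fixed dimension, it is polynomially close to a negative definite kernel. Three finer questions remain open: whether the factor $1+L$ in Theorem 3.4 can be removed, where in $[1/6,1]$ the exponent for the squared Euclidean cost lies, and what the best exponent in Theorem 3.7 is.

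## A Detailed Proofs

Throughout, $\tau:=\|a-b\|$. For functions $f,g$ on $X$, we write $z(x,y):=f(x)+g(y)$.

### A.1 Proof for Proposition 3.1

Let $\rho<\infty$. By (3) and the identity $r(1-\theta)=\theta$,
$$\frac c\varepsilon+\log\frac{d\gamma}{d(\mu\otimes\nu)}=\log\frac{d\gamma}{d\pi}-\theta\log Ka(x)-\theta\log Kb(y),$$
$$r\log\frac{d\gamma_1}{d\mu}=r\log\frac{d\gamma_1}{d((Ka)a)}+\theta\log Ka ,$$
and similarly for $\gamma_2$. On integrating against $\gamma$, the terms in $\log Ka$ and $\log Kb$ cancel. Collecting the masses gives
$$\mathrm{OT}(\mu,\nu)/\varepsilon=G(a,b)-\langle a,b\rangle+|\mu||\nu|+r\big(|\mu|-\|a\|^2\big)+r\big(|\nu|-\|b\|^2\big).$$
For $\rho=\infty$, the first identity alone gives
$$\mathrm{OT}(\mu,\nu)/\varepsilon=G(a,b)-\langle a,b\rangle+1-\int\log Ka\,d\mu-\int\log Kb\,d\nu .$$
If $Ka=Kb$, the choice $\gamma=\pi$ shows that $G(a,b)=0$. In particular $G(a,a)=G(b,b)=0$. Substituting into the definition of $S$ proves the claim. ∎

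We record a dual bound for later use.

**Lemma A.1.** *Let $\varphi(t):=e^t-1-t$. For bounded Borel $f,g$,*
$$G(a,b)\ge\langle fa-gb,a-b\rangle-\int\varphi(z)\,d\pi-r\!\int\varphi(-f/r)\,Ka\,da-r\!\int\varphi(-g/r)\,Kb\,db, \tag{4}$$
*where the last two terms are omitted if $r=\infty$. For a Borel set $E$, put*
$$\Delta(E):=\int_E(Ka-Kb)\,d(a+b),\qquad W(E):=\pi(E\times E^c)+\pi(E^c\times E).$$
*If $\|a\|=\|b\|=1$ and $0\le s\le\min\{1,r\}$, then*
$$G(a,b)\ge s\,|\Delta(E)|-s^2\big(W(E)+2/r\big). \tag{5}$$

*Proof.* Apply the inequality $\mathrm{KL}(\alpha|\beta)\ge\int h\,d\alpha-\int(e^h-1)\,d\beta$ to the three terms defining $G$, with $h=z$, $-f/r$ and $-g/r$ respectively. The integrals against $\gamma$ cancel. When $r=\infty$, use the marginal constraints in place of the last two applications. The remaining linear terms are $\int f(Ka-Kb)\,da+\int g(Kb-Ka)\,db$, which gives (4).

For (5), take $f=-g=\pm s\mathbf 1_E$ and use $\varphi(t)\le t^2$ on $[-1,1]$. ∎

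### A.2 Proof for Theorem 3.2

By Proposition 3.1, it suffices to show that $G(a,b)\le r\tau^2$. Take $\gamma=\pi$ and set $h:=Kb/Ka$. Then
$$G(a,b)/r\le\mathrm{KL}\big((Kb)a\,|\,(Ka)a\big)+\mathrm{KL}\big((Ka)b\,|\,(Kb)b\big)=\tau^2+\int\log\frac{h(x)}{h(y)}\,d\pi(x,y).$$
Since $\log t\le2(\sqrt t-1)$, the last integral is at most
$$2\langle h^{1/2}a,\,h^{-1/2}b\rangle-2\langle a,b\rangle .$$
By (1),
$$\|h^{1/2}a\|^2\le\int Kb\,da=\langle a,b\rangle,\qquad \|h^{-1/2}b\|^2\le\int Ka\,db=\langle a,b\rangle .$$
The Cauchy–Schwarz inequality now shows that the integral is nonpositive. ∎

### A.3 Proof for Theorem 3.4

We first collect some properties of the optimal plan.

**Lemma A.2.** *Let $\rho=\infty$. There are continuous $f,g$ such that $\gamma:=e^z\pi$ attains $G(a,b)$ and*
$$e^fK(e^gb)=Ka,\qquad e^gK(e^fa)=Kb\qquad\text{on }X. \tag{6}$$
*They can be chosen with $\int f\,d\mu=\int g\,d\nu$ and $|f|,|g|,|z|\le5L$. Moreover, $S(\mu,\nu)/\varepsilon=\int z\,d\gamma$, and*
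$$G(a,b)\le J:=\int z\,(1-e^{-z})\,d\gamma=\langle fa-gb,\,a-b\rangle. \tag{7}$$

*Proof.* With $u,v$ from (2), set $e^f:=u\,Ka$ and $e^g:=v\,Kb$. Then (6) holds and $\gamma$ is the optimal plan, so it attains $G$ by §A.1. Adding opposite constants to $f$ and $g$ makes their means equal.

For every nonzero $a'\ge0$, the function $\log Ka'$ has oscillation at most $L$. By (6), $f$ and $g$ have oscillation at most $2L$. Since $|a|,|b|\ge1$, we have $|\pi|=\langle a,b\rangle\in[e^{-L},1]$. As $\int e^z\,d\pi=1$, it follows that $\min z\le L$ and $\max z\ge0$. Hence $|z|\le5L$. The common mean of $f$ and $g$ is $\frac12\int z\,d\gamma$, so $|f|,|g|\le5L$ as well.

We have $G=\int z\,d\gamma-1+\langle a,b\rangle$ and $\tau^2/2=1-\langle a,b\rangle$, which gives the formula for $S$. Finally,
$$G\le\mathrm{KL}(\gamma|\pi)+\mathrm{KL}(\pi|\gamma)=\int z\,d(\gamma-\pi)=J .$$
Evaluating this integral through the marginals gives (7). ∎

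**Lemma A.3.** *Let $\lambda:=\tanh(L/2)$. Under $\gamma$, the correlation between a continuous function of $x$ and a continuous function of $y$ is at most $\lambda$ in absolute value.*

*Proof.* We may assume $L>0$. Two conditional laws of one coordinate given the other have a likelihood ratio with values in $[m,me^{2L}]$ for some $m$. By convexity, their total variation distance is at most
$$\frac{(1-m)(me^{2L}-1)}{m(e^{2L}-1)}\le\frac{e^L-1}{e^L+1}=\lambda .$$
So the conditional expectation $T:L^2(\mu)\to L^2(\nu)$ and its adjoint both contract oscillation by the factor $\lambda$. For a centered continuous $h$ of unit norm, the spectral theorem gives
$$\|Th\|_{L^2(\nu)}^{2n}\le\int h\,(T^*T)^nh\,d\mu\le\lambda^{2n}\operatorname{osc}h .$$
Take $2n$-th roots and let $n\to\infty$. ∎

*Proof of Theorem 3.4.* Put $V:=\int f^2d\mu+\int g^2d\nu$. By (7) and (1), $J\le\tau\sqrt{2V}$.

Since $f$ and $g$ have equal means, Lemma A.3 gives $\int z^2d\gamma\ge(1-\lambda)V$. Also $z(1-e^{-z})\ge z^2/(1+5L)$ for $z\le5L$. Hence $J\ge(1-\lambda)V/(1+5L)$. Combining the two bounds,
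$$G\le J\le\frac{2(1+5L)}{1-\lambda}\,\tau^2=(1+5L)(1+e^L)\,\tau^2 .$$
Proposition 3.1 concludes, because $1+2(1+5L)(1+e^L)\le20(1+L)e^L$. ∎

### A.4 Proof for Theorem 3.5

Let $\kappa:=e^{-L}$ and $\lambda:=\tanh(L/2)=\frac{1-\kappa}{1+\kappa}$. Let $X$ be the short arc of the unit circle between two points $x_+,x_-$ with $x_+\cdot x_-=\kappa$. Take $k(x,y):=x\cdot y$ and $c:=-\varepsilon\log k$. Then $\|a\|$ is the Euclidean norm of $\int x\,da$.

For small $t>0$, consider the scalings
$$a:=(p+t)\delta_{x_+}+(p-t)\delta_{x_-},\qquad b:=(p-t)\delta_{x_+}+(p+t)\delta_{x_-},$$
where $p>0$ solves $2p^2(1+\kappa)+2t^2(1-\kappa)=1$. They have unit norm, and $\tau^2=8t^2(1-\kappa)$. Let $\mu,\nu$ be the corresponding measures.

The points $y:=\int x\,da$ and $y':=\int x\,db$ belong to $X$. A Dirac mass is its own scaling, and $K\delta_y=Ka$, $K\delta_{y'}=Kb$. Hence $S(\mu,\delta_y)=S(\nu,\delta_{y'})=0$ by §A.1. Any admissible embedding therefore identifies $\mu$ with $\delta_y$ and $\nu$ with $\delta_{y'}$, so
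$$\mathsf D_{\varepsilon,\rho}(c)\ge S(\mu,\nu)\big/S(\delta_y,\delta_{y'}).$$
The plan $\delta_{(y,y')}$ gives $S(\delta_y,\delta_{y'})/\varepsilon\le-\log(1-\tau^2/2)=(1+o(1))\,\tau^2/2$ as $t\to0$.

For the numerator, use (4) with $f(x_\pm)=\pm s$ and $g=-f$. For $s=O(t)$, this yields
$$G(a,b)\ge8pt(1-\kappa)\,s-\big(4\kappa p^2+1/r\big)s^2+O(t^3).$$
As $t\to0$, we have $2p^2(1-\kappa)\to\lambda$ and $4\kappa p^2\to1-\lambda$. Optimizing in $s$ gives
$$G(a,b)\ge(1+o(1))\,\frac{\lambda}{1-\lambda+1/r}\,\tau^2 .$$
Since $1+1/r=1/\theta$, Proposition 3.1 gives
$$\mathsf D_{\varepsilon,\rho}(c)\ge1+\frac{2\lambda}{1/\theta-\lambda}=\frac{1+\theta\lambda}{1-\theta\lambda}.$$
For $\rho<\infty$, this tends to $1+2r$ as $L\to\infty$. For $\rho=\infty$, it equals $e^L$. Parts i) and ii) follow from Theorems 3.2 and 3.4. ∎

### A.5 Proof for Theorem 3.6

Put $q:=e^{-\eta/\varepsilon}$ and $\kappa_i:=k(x_0,x_i)$, so that $k(x_1,x_2)=q\kappa_1\kappa_2$. Since $\mathsf D\ge1$, we may assume that $q$ is below a small absolute constant. All implied constants in this proof are absolute.

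**The three measures.** Choose $\beta_1,\beta_2>0$ such that $\beta_1\kappa_1=\beta_2\kappa_2=:h$ and $b:=\beta_1\delta_{x_1}+\beta_2\delta_{x_2}$ has unit norm. By symmetry, assume $\beta_1\le\beta_2$. Then $h\le\beta_1\le\beta_2\le1$ and $\beta_1^2\le\frac12$. Set
$$j:=\beta_1\beta_2\,k(x_1,x_2)=qh^2,\qquad\beta_0:=q^{2/3}h,$$
so that $\beta_0^2=q^{1/3}j$ and $\beta_0h=q^{-1/3}j$. Define the nonnegative measures
$$\tilde b:=b+\frac{j}{\beta_1}\delta_{x_1},\qquad\tilde a:=b+\beta_0\big(\delta_{x_0}-\kappa_1\delta_{x_1}-\kappa_2\delta_{x_2}\big).$$
Let $b':=\tilde b/\|\tilde b\|$ and $a:=\tilde a/\|\tilde a\|$. Let $\mu,\nu,\nu'$ have scalings $a,b,b'$.

The values at $(x_0,x_1,x_2)$ of the two perturbations are
$$K(\tilde b-b)=\Big(\frac{j\kappa_1}{\beta_1},\ \frac j{\beta_1},\ \frac{j^2}{\beta_1^2\beta_2}\Big),\qquad K(\tilde a-b)=\beta_0\Big(1-\kappa_1^2-\kappa_2^2,\ -\frac{\kappa_2j}{\beta_1\beta_2},\ -\frac{\kappa_1j}{\beta_1\beta_2}\Big).$$
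In both cases, the value at $x_i$ is at most $j/\beta_i$ in absolute value. Each of $b,\tilde b,\tilde a$ has mass at most $2\beta_i$ at $x_i$. Therefore
$$\|\tilde a\|^2-1=\int K(\tilde a-b)\,d(\tilde a+b)=O(j),$$
and likewise $\|\tilde b\|^2=1+O(j)$.

**The measure $\mu$ is close to both $\nu$ and $\nu'$.** Let $b''\in\{b,b'\}$. The preceding estimates give
$$|K(a-b'')(x_i)|=O(j/\beta_i),\qquad\|a-b''\|\le3\beta_0+j/\beta_1+O(j)=O(\beta_0).$$
So the marginals of $\pi=k\,(a\otimes b'')$ differ from $(Ka)a$ and $(Kb'')b''$ by $O(j)$ at each point. The row errors and the column errors have the same sum.

The four entries $(x_1,x_1)$, $(x_0,x_1)$, $(x_0,x_2)$, $(x_2,x_2)$ form a spanning tree of the bipartite graph on the three rows and two columns. We can thus correct all marginals by changing these entries by $O(j)$. Each of them is at least $\beta_0h/2=q^{-1/3}j/2$, so it stays positive. Using $t\log t-t+1\le(t-1)^2$, we get $G(a,b'')=O(q^{1/3}j)$. By Proposition 3.1,
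$$S(\mu,\nu)+S(\mu,\nu')=O(\varepsilon q^{1/3}j). \tag{8}$$

**The measures $\nu$ and $\nu'$ are far apart.** We have $\|\tilde b\|^2=1+2j+3j^2/\beta_1^2=1+2j+O(qj)$. Hence
$$K(b'-b)(x_1)=\frac j{\beta_1}\big(1-\beta_1^2+O(q)\big).$$
For the pair $(b',b)$ and the set $E=\{x_1\}$, this gives
$$\Delta(E)=2j\big(1-\beta_1^2+O(q)\big)\ge j\big(1-O(q)\big),\qquad W(E)=2j\big(1+O(q)\big).$$
If $r\ge100/j$, then (5) with $s=1/4$ yields
$$S(\nu,\nu')\ge\varepsilon j/10. \tag{9}$$

**Conclusion.** An embedding with factor $D$ forces $S(\nu,\nu')\le2D\,[S(\nu,\mu)+S(\mu,\nu')]$. So (8) and (9) give $D\ge C^{-1}q^{-1/3}$ whenever $r\ge100/j$. With $r=\infty$, this proves i).

For ii), we may assume that $r$ is large. Take $x_0$ midway between $x_1$ and $x_2$, with $|x_1-x_2|^2=\varepsilon\log(r/400)$. Then $k(x_1,x_2)=q^2=400/r$. Also $\beta_1=\beta_2\ge\frac12$, so $j\ge100/r$. Hence $D\ge C^{-1}(r/400)^{1/6}$. ∎

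### A.6 Proof for Theorem 3.7

In this proof, $U\lesssim V$ means $U\le(2+M+L)^{C}V$ for an absolute constant $C$.

Partition $X$ into Borel sets $Q_i\subset\{x:c(x,x_i)\le\varepsilon\}$, $i\in[M]$. For $I\subset[M]$, put $Q_I:=\bigcup_{i\in I}Q_i$. The triangle inequality reads $k(x,y)k(y,w)\le k(x,w)$. For every measure $a\ge0$, we therefore have
$$k(x,y)\,Ka(y)\le Ka(x),\qquad a(Q_i)\le e\,Ka(x_i). \tag{10}$$
Define the symmetric weights $\omega_a(x,y):=\sqrt{k(x,y)\,Ka(x)\,Ka(y)}$. They satisfy
$$k(x,y)\,Ka(x)\le\omega_a(x,y)\le Ka(x),\qquad|\omega_a(x,y)-\omega_b(x,y)|\le\tau. \tag{11}$$
The first two inequalities follow from (10). For the last, differentiate along $a_t=(1-t)a+tb$. By (1), the derivative is at most $\frac{\tau}{2}\,\omega_{a_t}(x,y)\,[1/Ka_t(x)+1/Ka_t(y)]\le\tau$ in absolute value.

Put $\mathrm{out}_a(I):=\max_{i\in I,\,i'\notin I}\omega_a(x_i,x_{i'})$, with $\mathrm{out}_a([M]):=0$.

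**Lemma A.4 (Mass across a cut).** *Let $a'\ge0$ satisfy $Ka'\le Ka+\xi$ with $\xi\ge0$, and let $t\ge\mathrm{out}_a(I)$. Then $k\,(a\otimes a')$ gives mass $\lesssim t(t+\xi)$ to both $Q_I\times Q_I^c$ and $Q_I^c\times Q_I$.*

*Proof.* Let $i,i'$ lie on opposite sides of the cut. On $Q_i\times Q_{i'}$, we have $k\le e^2k(x_i,x_{i'})$. By (10) and (11), this block has mass at most
$$e^4\,k(x_i,x_{i'})\,Ka(x_i)\big(Ka(x_{i'})+\xi\big)\le e^4(t^2+t\xi).$$
There are at most $M^2$ blocks. ∎

The mass $\mu(Q_I)$ jumps when an atom crosses a cell boundary, so we replace it by a smooth quantity. Let $\mathcal C_I\subset H$ be the closure of the convex cone $\{Ka':a'\ge0\text{ is concentrated on }Q_I\}$. Set
$$m_I(a):=\max_{B\in\mathcal C_I}\big[\,2\langle Ka,B\rangle_H-\|B\|_H^2\,\big].$$
Write $\Delta_I:=\Delta(Q_I)$, as in Lemma A.1. This quantity is additive in $I$, and $\Delta_{[M]}=\|a\|^2-\|b\|^2=0$.

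**Lemma A.5 (Smoothed mass).** *We have $|m_I(a)-m_I(b)-\Delta_I|\lesssim\tau\,(\mathrm{out}_a(I)+\tau)$.*

*Proof.* The maximum is attained at the projection $P_a$ of $Ka$ onto $\mathcal C_I$. We use two standard facts [7]: the projection is nonexpansive, and $\langle Ka-P_a,B-P_a\rangle_H\le0$ for all $B\in\mathcal C_I$.

Testing each maximum with the other maximizer shows that $m_I(a)-m_I(b)$ lies between $2\langle P_b,Ka-Kb\rangle_H$ and $2\langle P_a,Ka-Kb\rangle_H$. It is therefore within $\tau^2$ of $\langle P_a+P_b,Ka-Kb\rangle_H$.

Let $A:=K(\mathbf 1_{Q_I}a)\in\mathcal C_I$, $A':=Ka-A$ and $\xi:=\|P_a-A\|_H$. The projection inequality with $B=A$ gives
$$\xi^2\le\langle A',P_a-A\rangle_H\le\langle A',P_a\rangle_H .$$
Now $P_a$ is a limit of functions $Ka'$ with $a'\ge0$ concentrated on $Q_I$. By (1), these satisfy $Ka'\le A+\xi+o(1)\le Ka+\xi+o(1)$. Lemma A.4 with $t=\mathrm{out}_a(I)$ gives $\xi^2\lesssim t(t+\xi)$, and hence $\xi\lesssim\mathrm{out}_a(I)$.

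In the same way, $\|P_b-K(\mathbf 1_{Q_I}b)\|_H\lesssim\mathrm{out}_b(I)\le\mathrm{out}_a(I)+\tau$. The lemma follows because $\Delta_I=\langle\mathbf 1_{Q_I}(a+b),a-b\rangle$. ∎

Let $\sigma^2:=S(\mu,\nu)/\varepsilon=\tau^2/2+G(a,b)$, and let $f,g$ be as in Lemma A.2.

**Lemma A.6 (Pointwise control of the potentials).** *For all $x,y\in X$,*
$$\omega_a(x,y)\,|f(x)+g(y)|\lesssim\sigma,\qquad\omega_a(x,y)\,|f(x)-f(y)|\lesssim\sigma .$$

*Proof.* Use $t\log t-t+1\ge(\sqrt t-1)^2$ and $k(x',y')\ge k(x',y)k(y,x)k(x,y')$ to obtain
$$\sigma^2\ge\mathrm{KL}(\gamma|\pi)\ge k(x,y)\iint\big(e^{z(x',y')/2}-1\big)^2\,k(y,x')\,k(x,y')\,da(x')\,db(y').$$
Apply the reverse triangle inequality in $L^2$, and then (6). This gives
$$\sigma\ge\big|e^{-z(x,y)/2}\,U-V\big|,$$
where $U:=\sqrt{k(x,y)Ka(x)Kb(y)}$ and $V:=\sqrt{k(x,y)Ka(y)Kb(x)}$.

Write $\omega=\omega_a(x,y)$ and $z=z(x,y)$. By (1) and (11), $|U^2-\omega^2|\le\omega\tau$, so $|U-\omega|\le\tau$. Similarly $|V-\omega|\le\tau$. Hence $U\,|e^{-z/2}-1|\le\sigma+2\tau$.

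Since $|z|\le5L$, we have $|e^{-z/2}-1|\ge|z|/(2+5L)$. As $\tau\le\sqrt2\,\sigma$, we conclude that $\omega|z|\le U|z|+5L\tau\lesssim\sigma$.

The second bound follows from the first at $(x,y)$ and at $(y,y)$, because $\omega_a(x,y)\le Ka(y)=\omega_a(y,y)$. ∎

**The embedding.** For a threshold $s\ge0$, join distinct $i,i'\in[M]$ when $\omega_a(x_i,x_{i'})>s$. Call the connected components *$s$-clusters*. As $s$ varies, they form at most $M$ distinct partitions, and these are nested.

A nonempty set $I$ is an $s$-cluster exactly when $\mathrm{out}_a(I)\le s<\mathrm{in}_a(I)$. Here $\mathrm{in}_a(I)$ is the minimum, over splits of $I$ into two nonempty parts, of the largest weight across the split. For singletons it is $\infty$.

Let $t_n:=2^{-n}$ for $0\le n\le N:=\lceil3L\rceil+1$, and define
$$\chi_a(n,I):=\text{length of }\{s\in[t_n,2t_n):\ I\text{ is an }s\text{-cluster for }a\}.$$
Then $0\le\chi_a(n,I)\le t_n$. By (11), $|\chi_a(n,I)-\chi_b(n,I)|\le2\tau$.

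Let $\psi$ be a feature map of the kernel $e^{-(s-s')^2/2}$ on $\mathbb R$. Its values are unit vectors, and
$$\tfrac12\min\{1,|s-s'|\}\le\|\psi(s)-\psi(s')\|\le|s-s'| .$$
Define, in a Hilbert direct sum,
$$\Phi(\mu):=\Big(Ka,\ \big(\chi_a(n,I)\,\psi(m_I(a)/t_n^2)\big)_{0\le n\le N,\ \emptyset\ne I\subset[M]}\Big).$$
Put $\ell:=\|\Phi(\mu)-\Phi(\nu)\|$, so that $\ell\ge\tau$. It suffices to prove $\ell\lesssim\sigma$ and $\sigma\lesssim\ell$, since a rescaling of $\Phi$ then gives the theorem. If $\tau=0$, both quantities vanish, because $\Phi(\mu)$ depends only on $Ka$. So assume $\tau>0$.

**Step 1: $\ell\lesssim\sigma$.** At most $2M^2(N+1)$ coordinates $(n,I)$ are nonzero for $\mu$ or $\nu$, so it is enough to bound each one. By symmetry, assume $\chi_a(n,I)>0$. Then $\mathrm{out}_a(I)\le2t$, where $t=t_n$.

If $t\le2\sigma$, this coordinate contributes at most $2t\le4\sigma$. Otherwise $\tau<t$, and Lemma A.4 gives $W(Q_I)\lesssim t^2$. Inequality (5) with $s=\sigma/t$ yields $|\Delta_I|\lesssim\sigma t$. By Lemma A.5, $|m_I(a)-m_I(b)|\lesssim\sigma t$. The contribution is then at most
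$$2\tau+|m_I(a)-m_I(b)|/t\lesssim\sigma .$$

**Step 2: reduction to the cells.** Put $F_i:=f(x_i)$. For $x\in Q_i$, (10) and (11) give
$$a(Q_i)\le e^2\omega_a(x,x_i),\qquad b(Q_i)\le e^2\omega_a(x,x_i)+e\tau .$$
By Lemma A.6 and $|z|\le5L$, both $a(Q_i)|f(x)-F_i|$ and $b(Q_i)|g(x)+F_i|$ are $\lesssim\sigma$. Replace $f$ by $F_i$ and $g$ by $-F_i$ on each $Q_i$ in (7). Since $|Ka-Kb|\le\tau$, the total error is $\lesssim\sigma\tau$. Therefore
$$\sigma^2\lesssim\ell^2+\sigma\ell+\Big|\sum_iF_i\,\Delta_{\{i\}}\Big|. \tag{12}$$

**Step 3: $\sigma\lesssim\ell$.** If $4M\ell\ge1$, we are done, since $\sigma^2\le5L$ by Lemma A.2. Assume $4M\ell<1$.

For each $n$, choose a partition $\mathcal P_n$ into clusters for $a$ that occurs on a subset of $[t_n,2t_n)$ of length at least $t_n/M$. The partitions become coarser as $n$ grows. Since $e^{-L}\le Ka\le1$, we have $e^{-3L/2}\le\omega_a\le1$. So $\mathcal P_0$ consists of singletons and $\mathcal P_N=\{[M]\}$.

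For unit vectors $\psi,\psi'$ and scalars $\chi,\chi'\ge0$, we have $\chi\|\psi-\psi'\|\le2\|\chi\psi-\chi'\psi'\|$. For $I\in\mathcal P_n$, the coordinate $(n,I)$ therefore gives
$$\min\big\{t_n,\ |m_I(a)-m_I(b)|/t_n\big\}\le4M\ell .$$
Let $n_*$ be the largest $n\le N$ with $t_n>4M\ell$. For $n\le n_*$ and $I\in\mathcal P_n$, we have $\tau\le\ell<t_n$ and $\mathrm{out}_a(I)\le2t_n$. Lemma A.5 then gives
$$|\Delta_I|\lesssim\ell\,t_n. \tag{13}$$

Put $F_I:=F_{\min I}$. For $I\in\mathcal P_n$, let $I^+$ be the block of $\mathcal P_{n+1}$ containing $I$. Any two indices of $I^+$ are joined by a path of at most $M$ edges, each of weight greater than $t_n/2$. Lemma A.6 thus gives $|F_I-F_{I^+}|\lesssim\sigma/t_n$. Summing by parts along the hierarchy,
$$\sum_iF_i\,\Delta_{\{i\}}=\sum_{n<n_*}\ \sum_{I\in\mathcal P_n}(F_I-F_{I^+})\,\Delta_I+\sum_{I\in\mathcal P_{n_*}}F_I\,\Delta_I .$$
By (13), the double sum is $\lesssim\sigma\ell$ in absolute value. The last sum vanishes if $n_*=N$, because $\Delta_{[M]}=0$. Otherwise $t_{n_*}\le8M\ell$, and this sum is $\lesssim\ell^2$ in absolute value by (13) and $|f|\le5L$.

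Inequality (12) now reads $\sigma^2\lesssim\ell^2+\sigma\ell$. Hence $\sigma\lesssim\ell$. ∎

### A.7 Proof for Proposition 3.8

On $X=\{-1,0,1\}\times[n]$, define
$$c\big((s,i),(s',i')\big):=\varepsilon\log n\cdot\Big(\tfrac12|s-s'|^2+\mathbf 1_{(s,i)\ne(s',i')}\Big).$$
This cost is a sum of negative definite kernels, and $L=3\log n$. In units of $\varepsilon\log n$, the side lengths of a triangle are $(1,1,1)$, $(1,\frac32,\frac32)$, $(1,3,3)$ or $(\frac32,\frac32,3)$. So $c$ is a metric.

Restrict attention to measures that are uniform on each fiber $\{s\}\times[n]$. The average of $k((s,i),(s',i'))$ over $i'$ does not depend on $i$. It equals
$$\bar k(s,s)=\frac{2-1/n}{n},\qquad\bar k(s,s')=n^{-1-|s-s'|^2/2}\quad(s\ne s').$$
The kernel $\bar k$ is positive definite, being the Gram matrix of the uniform measures on the fibers. A solution of (2) for $\bar k$, extended to be constant on fibers, solves (2) for $k$. Hence the two kernels give the same Sinkhorn divergence on these measures.

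Dividing $\bar k$ by its constant diagonal shifts the cost by a constant and leaves $S$ unchanged. For the resulting three-point cost,
$$e^{-\eta/\varepsilon}=\frac{\bar k(-1,1)\,\bar k(0,0)}{\bar k(-1,0)\,\bar k(0,1)}=\frac{2-1/n}{n}<\frac2n .$$
Theorem 3.6 i) now gives $\mathsf D_{\varepsilon,\infty}(c)\ge C^{-1}(n/2)^{1/3}$. ∎
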